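# Limits of Secure Control for Service Systems with Affinity and Byzantine Nodes: Exact Backlog Exponents and the Value of Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best stability guarantee that a stabilizable service system can offer when Byzantine nodes act simultaneously with the cooperative ones. The system has $n\ge3$ affinity states, finitely many actions, and bounded queue increments whose law does not depend on the backlog. The cooperative agents form $k$ groups that randomize independently. At spare capacity $\delta$, we prove that the best exponential decay rate of the backlog tail is, in the worst case over such systems, of exact order
$$\delta^{\kappa},\qquad \kappa=(k+1)^{n-1}-1 .$$
For one queue, the worst-case peak expected backlog is of exact order $\delta^{-\kappa}$. Without affinity, or without Byzantine nodes, exponent one suffices. The lower bound uses one server and one identified Byzantine router, and it applies to every policy. In that example, a one-step exponential drift condition holds against all Byzantine actions exactly below load $2^{-k}$. At loads between $2^{-k}$ and one, the system is still stabilizable, but the peak expected backlog is doubly exponential in $n$. We also determine the worst-case order of model error that stability can tolerate.

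## 1. Introduction

### 1.1. Motivation

A server with a warm cache is fast, and a node that can disturb the cache can slow it down. Jiang et al. (2026) model this interaction through an *affinity state* and study multi-agent learning in the presence of Byzantine nodes. They protect the queues $x_i$ by mixing the learned policy with a safe one, using a coin shared by the agents. The safe policy is assumed to satisfy, in every state $s$ and for some $\rho<1$,
$$\mathbb E\Big[\sum_i e^{\beta_i x_i(t+1)}\,\Big|\,s(t)=s\Big]\le\rho\sum_i e^{\beta_i x_i}+B_0 .\tag{1}$$
Their stability proof lets all nodes follow this policy on safe steps. If Byzantine nodes may disobey, the argument needs (1) for every Byzantine action.

Condition (1) is sufficient for stabilizability, but it leaves no room for letting the queues grow for a while in order to build affinity. We ask three questions:

1. What guarantee survives if (1) is replaced by stabilizability itself?
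2. Is the shared coin a convenience of the proof, or does it change what can be achieved?
3. How accurate must the model be for stability to survive?

### 1.2. Related work

A single queue with bounded increments and spare capacity $\delta$ has backlog $O(1/\delta)$ (Kingman, 1962). Drift arguments give exponential moments (Hajek, 1982) and stabilizing policies for networks (Tassiulas & Ephremides, 1992). Frame-based policies handle switch-over effects (Çelik et al., 2012), and a known stabilizing policy is a common safeguard during learning (Liu et al., 2020). These results do not involve an opponent who shares control of the affinity state.

The closest earlier work concerns concurrent stochastic games. The Purgatory games require doubly exponentially small probabilities (Hansen et al., 2009) and doubly exponentially many rounds of value iteration (Hansen et al., 2014). Chatterjee & Ibsen-Jensen (2014a;b) treat mean-payoff games in which the maximal reward can be approached. For almost-sure winning to accuracy $\epsilon$, they place the exponent of $\epsilon$ in the smallest necessary probability between $2^{\Omega(n)}$ and $n^{O(n)}$. For $k=1$, our example is a ladder of the same kind, and for $n=2$ it is their variant of matching pennies. Neither the ladder nor doubly exponential growth in games is new here. Our contribution is the exact exponent, for backlogs, for arbitrary history-dependent policies and for every $k$.

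For general games, Attia & Oliu-Barton (2019) prove that discounted values converge at rate $O((1-\gamma)^{1/a})$. Here $a$ is at most the product, over the states, of the smaller number of actions. Allamigeon et al. (2022) use the size of bias vectors to bound the complexity of value iteration. Reshaping the gaps between sorted values, as we do, also appears in a recent approximation algorithm (arXiv:2612.28612). Teams without shared randomness have been studied in one-shot games (von Stengel & Koller, 1997) and in concurrent games (Brice et al., 2026a;b). We know of no earlier result that determines the exponents below.

### 1.3. Our contributions

We construct a cache system in which one Byzantine router causes no loss of capacity. Nevertheless, against every policy, the router can force an expected backlog of order $\delta^{-\kappa}$ and limit the tail decay rate to order $\delta^{\kappa}$. The same example has a sharp transition at the load where (1) ceases to hold against Byzantine actions.

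We then show that no system in our model has a worse exponent. For $n\ge3$, the decay rate $\delta^\kappa$ is always achievable up to a constant, whatever the numbers of queues and actions. For one queue, so is the backlog $\delta^{-\kappa}$. The achieving policy uses the model and knows which nodes are cooperative. Together, the two bounds give the worst-case value of synchronization: a secret coin shared by $N$ agents changes the exponent from $(N+1)^{n-1}-1$ to $2^{n-1}-1$.

The method has two further consequences. The tolerable model error is of worst-case order $\delta^{\kappa+1}$. Finite zero-sum stochastic games with a state-independent limit value converge at the sharp rate $T^{-1/2^{n-1}}$, whose exponent does not depend on the number of actions.

## 2. Model and Construction

### 2.1. Service system with affinity

The state consists of a traffic state $x(t)\in\mathbb R^d_{\ge0}$, with $x(0)=0$, and an affinity state $f(t)$ in a set $\mathcal F$ of size $n$. At each step the cooperative agents choose $a(t)\in\mathcal A$ and the Byzantine agents choose $b(t)\in\mathcal B$. Both sets are finite. Then
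$$(\xi(t+1),f(t+1))\sim P(\cdot\mid f(t),a(t),b(t)),\qquad x(t+1)=\big(x(t)+\xi(t+1)\big)^+ .\tag{2}$$
The vector $\xi\in[-1,1]^d$ is arriving work minus offered service, and $P$ has finite support. Let $p$ be the smallest positive transition probability of the affinity state. We write $\|\cdot\|$ for the Euclidean norm.

Jiang et al. also allow continuous affinities and backlog-dependent kernels. Our upper bounds do not cover those cases.

### 2.2. Cooperative and Byzantine agents

The cooperative agents form $k$ groups, so $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_k$. Agents in a group share secret randomness. A **$k$-policy** $\pi$ maps each history to a product distribution on $\mathcal A$. The history contains all past states, increments and actions, and any seeds that the Byzantine agents can see. Thus $k=1$ describes one secret shared coin, while $N$ agents with private coins have $k=N$.

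A Byzantine policy $\mu$ maps histories to distributions on $\mathcal B$ and may depend on $\pi$. Given the history, $a(t)$ and $b(t)$ are independent.

We measure performance by the optimal peak expected backlog
$$Q^*=\max_{f(0)}\ \inf_\pi\ \sup_\mu\ \sup_t\ \mathbb E\|x(t)\|$$
and by the optimal decay rate
$$\beta^*=\sup\Big\{\beta\ge0:\ \max_{f(0)}\ \inf_\pi\ \sup_\mu\ \sup_t\ \mathbb E\,e^{\beta\|x(t)\|}<\infty\Big\}.$$

### 2.3. The cache system

One server holds a cached prefix of $f\in\{0,\dots,m\}$ blocks, so $n=m+1\ge2$. One job arrives at each step with probability $\lambda\in(0,1)$, independently of everything else. There are $N\ge k$ cooperative routers, split into $k$ nonempty groups, and one Byzantine router. At each step, every router asks the server to *keep* or to *extend* the prefix. At a level $j<m$ the outcome is as follows.

| Requests of all $N+1$ routers | Next level | Offered service |
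|---|---|---|
| all keep | $j$ | 1 |
| all extend | $j+1$ | 1 |
| conflict | $0$ | 0 |

At level $m$ the prefix is pinned. The level stays at $m$, and one unit of service is offered whatever the requests.

If every router always extends, the queue stays empty and (1) holds for every $\beta>0$. All of the backlog below is therefore due to the one disobedient router.

## 3. Stability Analysis

### 3.1. Assumptions

We replace (1) by stabilizability with spare capacity.

**Assumption 3.1 (slack $\delta$).** Let $\delta\in(0,1]$. The system obtained by adding $\delta$ to every coordinate of $\xi$ in (2) has $Q^*<\infty$.

Throughout, $\kappa=(k+1)^{n-1}-1$. Constants denoted $C$ depend only on $(n,k,|\mathcal A|,p,d)$.

### 3.2. Main results

For $0<u<1-2^{-k}$, define
$$y_0=\frac1u,\qquad r_j=1-\Big(1-\frac1{y_j}\Big)^{1/k},\qquad y_{j+1}=\frac{y_j-1}{r_j^{\,k}},\qquad h_j(u)=uy_j-1 .\tag{3}$$
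For $k=1$ the recursion is $y_{j+1}=y_j(y_j-1)$. Our first result is the lower bound.

**Theorem 3.2.** *Consider the cache system with $\lambda=1-\delta$, where $0<\delta<1-2^{-k}$.*

*(a) The system has slack $\sigma$ for every $\sigma\in(0,\delta)$.*

*(b) Let $f(0)=0$ and $\delta<u<1-2^{-k}$. Against every $k$-policy, some Byzantine policy gives*
$$\mathbb E\,x(t)\ge(u-\delta)\,t\qquad\text{for all }t\le h_m(u)/u .$$

*(c) $\beta^*\le\log(1+1/h_m(\delta))$.*

*(d) For fixed $n$ and $k$, $h_m(u)\sim(k/u)^\kappa$ as $u\to0$. Hence, as $\delta\to0$,*
$$Q^*\ge\Big(\frac12-o(1)\Big)\Big(\frac k{2\delta}\Big)^{\kappa},\qquad \beta^*\le(1+o(1))\Big(\frac\delta k\Big)^{\kappa}.$$

The agents may know the model and the attacker's identity. Learning does not help either, because the attacker can hold the level at zero by requesting *keep* and then start at any time. For $k=1$, a single stationary Byzantine policy achieves (b) against all cooperative policies.

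Our second result shows that this example has the worst possible exponent.

**Theorem 3.3.** *Suppose that $n\ge3$ and Assumption 3.1 holds. There is a $k$-policy such that, for all $f(0)$, $\mu$ and $t$,*
$$\mathbb E\,e^{\beta(\|x(t)\|-R)}\le4\sqrt d,\qquad \beta=\delta^\kappa/C,\quad R=C\delta^{-\kappa-2}.$$
*In particular, $\beta^*\ge\delta^\kappa/C$. If $d=1$, one may take $R=0$ and a policy that depends only on the current affinity state. In that case $Q^*\le C\delta^{-\kappa}$.*

A large exponent requires both affinity and Byzantine nodes.

**Proposition 3.4.** *Suppose that Assumption 3.1 holds and that $n=1$ or $|\mathcal B|=1$. Then the conclusions of Theorem 3.3 hold with $\kappa$ replaced by $1$.*

Our next result locates the limit of condition (1) in the cache system.

**Theorem 3.5.** *In the cache system, some $k$-policy satisfies (1) against every Byzantine action if and only if $\lambda<2^{-k}$. Moreover:*

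*(a) If $\lambda<2^{-k}$, then $Q^*\le3/(2^{-k}-\lambda)$ for every $n$.*

*(b) If $2^{-k}<\lambda<1$, there is $c_0=c_0(k,\lambda)>0$ such that $\exp(c_0(k+1)^n)\le Q^*<\infty$ for all large $n$.*

For example, take $N\ge2$ cooperative routers and $2^{-N}<\lambda<1/2$. With a secret shared coin, $Q^*$ is bounded independently of $n$. With private coins, it is doubly exponential in $n$.

The backlog in Theorem 3.2 drains once the prefix is pinned. A very small modeling error turns it into a permanent loss of capacity.

**Theorem 3.6.** *Let $n\ge2$.*

*(a) Suppose that $P$ satisfies Assumption 3.1. Let $\tilde P$ be a kernel of the form (2) within total variation distance $\delta^{\kappa+1}/C$ of $P$ at every $(f,a,b)$. Then $\tilde P$ has $Q^*<\infty$.*

*(b) Modify the cache system so that, at level $m$, each step has the outcome of a conflict with probability $\eta\in(0,1/2)$. There is a unique $u_\eta\in(0,1-2^{-k})$ for which (3) gives $y_m=1/\eta$. The modified system has $Q^*<\infty$ if $\lambda<1-u_\eta$, and $Q^*=\infty$ if $\lambda>1-u_\eta$. As $\eta\to0$,*
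$$u_\eta\sim k\,(\eta/k)^{1/(\kappa+1)} .$$
*Hence the exponent $\kappa+1$ in (a) cannot be reduced.*

The same tools apply outside queueing.

**Corollary 3.7.** *Consider a finite two-player zero-sum stochastic game with $n\ge2$ states. Suppose that its $T$-stage average values converge to the same limit $v$ from every state. Then these values, and the normalized discounted values with discount factor $1-1/T$, are within $O(T^{-1/2^{n-1}})$ of $v$. For each $n$, a game with two actions per player attains this order.*

The proofs are given in Appendices A and B.

## 4. Case Study

### 4.1. Mechanism

Let $k=1$, and suppose that a conflict at the current level costs $K$ units of service, counting the cost of rebuilding the cache. Against an attacker who requests *keep*, the routers can afford to extend with probability only about $\delta/K$. Against an attacker who requests *extend*, they then suffer about $K/\delta$ conflicts before gaining a level. The next level therefore costs about $K^2/\delta$.

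With $k$ independent groups, all of them must extend at once. This has probability of order $(\delta/K)^k$, so the next level costs about $K^{k+1}/\delta^k$. Iterating $n-1$ times gives $\delta^{-\kappa}$.

The upper bound reverses this reasoning. In any system, each group can afford to mix in a uniformly random action with probability of order $\delta/K$. This makes it unnecessary to value the next affinity state at more than order $K^{k+1}/\delta^k$.

### 4.2. Numerical values

Table 1 evaluates the formulas above and involves no simulation. The backlog rows use Theorem 3.2(b) with $\lambda=3/4$ and $u=1/3$, rounded down. The last row uses Theorem 3.6(b).

*Table 1. The cache system with one Byzantine router.*

| Affinity states $n$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Lower bound on $Q^*$, $k=1$ | 2.2 | 72 | $6.3\times10^4$ | $4.7\times10^{10}$ |
| Lower bound on $Q^*$, $k=2$ | $6.8\times10^4$ | $1.8\times10^{17}$ | $3.4\times10^{54}$ | $2.3\times10^{166}$ |
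| Capacity, $k=1$, $\eta=10^{-9}$ | 0.994 | 0.928 | 0.765 | 0.619 |

With six affinity states, a pin that fails once in a billion steps costs 38% of the capacity.

## 5. Conclusions

For finite affinity spaces, stabilizability with slack is enough to obtain exponential backlog moments against Byzantine nodes. The worst-case decay rate is $\delta^{(k+1)^{n-1}-1}$ for $n\ge3$. Thus a one-step drift assumption can be removed, but a guarantee of practical size needs some further structure, and shared randomness changes the exponent itself.

Three questions remain. With several queues, our bounds on $Q^*$ differ by a factor $\delta^{-2}$, although those on $\beta^*$ match. Our backlog bounds concern the worst time, and we do not determine the optimal long-run average. Finally, the policy of Theorem 3.3 uses the model, and we do not address how to learn it.

## References

- Allamigeon, X., Gaubert, S., Katz, R. D., and Skomra, M. Universal complexity bounds based on value iteration for stochastic mean payoff games and entropy games. arXiv:2206.09044, 2022.
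- *Approximating the values of concurrent stochastic games in polynomial time.* arXiv:2612.28612, 2026.
- Attia, L. and Oliu-Barton, M. Shapley–Snow kernels, multiparameter eigenvalue problems and stochastic games. arXiv:1810.08798, 2019.
- Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- Brice, L., Henzinger, T. A., Montaseri, A., Shafiee, A., and Thejaswini, K. S. Randomise alone, reach as a team. arXiv:2603.07094, 2026a.
- Brice, L., Henzinger, T. A., Montaseri, A., Shafiee, A., and Thejaswini, K. S. Limit-sure winning in team games without shared randomness. arXiv:2610.13569, 2026b.
- Çelik, G. D., Le, L. B., and Modiano, E. Dynamic server allocation over time-varying channels with switchover delay. *IEEE Trans. Inf. Theory*, 2012.
- Chatterjee, K. and Ibsen-Jensen, R. Qualitative analysis of concurrent mean-payoff games. arXiv:1409.5306, 2014a.
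- Chatterjee, K. and Ibsen-Jensen, R. The value 1 problem under finite-memory strategies for concurrent mean-payoff games. arXiv:1409.6690, 2014b.
- Gaubert, S. and Gunawardena, J. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.*, 2004.
- Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- Hansen, K. A., Koucký, M., and Miltersen, P. B. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.
- Hansen, K. A., Ibsen-Jensen, R., and Miltersen, P. B. The complexity of solving reachability games using value and strategy iteration. *Theory Comput. Syst.*, 2014.
- Jiang, Y., Pan, J., Li, M., and Jin, L. Secure multi-agent reinforcement learning for service systems with affinity and Byzantine nodes: Stability analysis and protection design. *ICML*, 2026.
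- Kingman, J. F. C. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
- Liu, B., Xie, Q., and Modiano, E. RL-QN: A reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401, 2020.
- Shimkin, N. and Shwartz, A. Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automat. Control*, 1993.
- Tassiulas, L. and Ephremides, A. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control*, 1992.
- von Stengel, B. and Koller, D. Team-maxmin equilibria. *Games Econom. Behav.*, 1997.

# Appendices

## A. Technical Lemmas

Appendix A.1 defines drift certificates and shows that they exist. Appendix A.2 reduces their size. Appendix A.3 converts them into backlog bounds.

### A.1. Drift certificates

Fix a scalar one-step cost $c\in[-1,1]$. Usually $c=w\cdot\xi$ for a probability vector $w\in\mathbb R^d$. For $h:\mathcal F\to\mathbb R$ and product distributions $\pi(\cdot\mid f)$, let
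$$D(f,b)=\sum_a\pi(a\mid f)\,\mathbb E\big[c+h(f)-h(f')\mid f,a,b\big],$$
where $f'$ is the next affinity state. We call $(h,\pi)$ a **certificate with margin $\sigma$** if $D(f,b)\le-\sigma$ for all $(f,b)$. The **width** of a set $L\subseteq\mathcal F$ is $2+\max_Lh-\min_Lh$.

Define the dynamic programming operator
$$(\Psi z)(f)=\min_{\alpha}\ \max_b\ \sum_a\alpha(a)\,\mathbb E[c+z(f')\mid f,a,b],$$
where $\alpha$ ranges over the compact set of product distributions. This operator is monotone and commutes with adding constants. The first part of the next lemma is a standard device (see Gaubert & Gunawardena, 2004).

**Lemma A.1 (Existence).** *If $\Psi^T0\le-\sigma T$ for some $T\ge1$, there is a certificate with margin $\sigma$. Under Assumption 3.1, every cost $w\cdot\xi$ has a certificate with margin $\delta/2$.*

*Proof.* Let $z=\min_{0\le t<T}(\Psi^t0+\sigma t)$, taken pointwise. Then
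$$\Psi z\le\min_{1\le t\le T}(\Psi^t0+\sigma t)-\sigma\le z-\sigma,$$
because the term $t=T$ is at most the term $t=0$. Take $h=-z$, and let $\pi$ attain the minimum in $\Psi z$.

The queue in Assumption 3.1 dominates $\sum_{t\le T}(\xi(t)+\delta\mathbf 1)$ in each coordinate. So from each initial state, some $k$-policy keeps $\mathbb E\sum_{t\le T}(w\cdot\xi(t)+\delta)$ bounded above, uniformly in $T$ and $\mu$. By backward induction, the Byzantine agents can force an expected $T$-step cost of at least $(\Psi^T0)(f(0))$ against any $k$-policy. Hence $\Psi^T0\le-\delta T/2$ for large $T$. ∎

### A.2. Compression by policy mixture

Let $(h,\pi)$ be a certificate with margin $\sigma\le1$, and let $0<\tau<\sigma$. Let $L$ be a nonempty proper subset of $\mathcal F$ with width at most $K$ and **gap**
$$G=\min_{\mathcal F\setminus L}h-\max_Lh\ge0 .$$
Set
$$\varepsilon=\frac{\tau}{2kK},\qquad q=\frac{p\,\varepsilon^k}{|\mathcal A|}.\tag{4}$$
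Define $\tilde\pi$ as follows. At states in $L$, each group independently replaces its action by a uniform one with probability $\varepsilon$. Elsewhere $\tilde\pi=\pi$. Call a pair $(f,b)$ with $f\in L$ **leaky** if, for some $a\in\mathcal A$, the next state lies outside $L$ with positive probability. A similar split of the opponent's actions underlies the qualitative algorithm of Chatterjee & Ibsen-Jensen (2014a).

**Lemma A.2 (Compression).**

*(a) Under $\tilde\pi$, a leaky pair leaves $L$ with probability at least $q$. Every other pair with $f\in L$ has $D(f,b)\le-\sigma+\tau$, whatever values $h$ takes outside $L$.*

*(b) Suppose $G>K/q$. Lower $h$ outside $L$ by a constant so that the gap becomes $K/q$, and call the result $\tilde h$. Then $(\tilde h,\tilde\pi)$ is a certificate with margin $\sigma-\tau$.*

*Proof.* (a) At a state in $L$, every joint action has probability at least $\varepsilon^k/|\mathcal A|$ under $\tilde\pi$. This gives the first claim. For a non-leaky pair, $f'\in L$ under every action, so $|c+h(f)-h(f')|\le K$. The total variation distance between $\pi(\cdot\mid f)$ and $\tilde\pi(\cdot\mid f)$ is at most $k\varepsilon$. Hence $D$ changes by at most $2Kk\varepsilon=\tau$.

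(b) If $f\notin L$, then $\tilde h(f)-\tilde h(f')\le h(f)-h(f')$ for all $f'$, so $D(f,b)$ does not increase. Non-leaky pairs with $f\in L$ are covered by (a). For a leaky pair,
$$c+\tilde h(f)-\tilde h(f')\le K-1-(K/q)\,\mathbb 1\{f'\notin L\}.$$
By (a), $D(f,b)\le-1\le-\sigma+\tau$. ∎

We now iterate. For $\delta\in(0,1]$, put
$$\tau=\frac\delta{8n},\qquad\Gamma=\frac{2(2k|\mathcal A|)^k}{p},\qquad K_0=2,\qquad K_{j+1}=\Gamma\tau^{-k}K_j^{k+1}.\tag{5}$$
By induction, $K_j=C_j\,\delta^{-((k+1)^j-1)}$ with $C_j$ independent of $\delta$. In particular, $K_{n-1}=C\delta^{-\kappa}$.

**Lemma A.3 (Short certificates).** *Suppose that a certificate with margin $\delta/2$ exists. For each $0\le j\le n-1$, there is a certificate with margin $\delta/2-j\tau\ge3\delta/8$ whose $j+1$ lowest states, ordered by $h$, have width at most $K_j$.*

*Proof.* The case $j=0$ is immediate. Given the certificate for $j<n-1$, let $L$ consist of its $j+1$ lowest states, and take $K=K_j$ in (4). If $G\le K/q$, change nothing. Otherwise apply Lemma A.2(b), which preserves the order of the states. In both cases, the $j+2$ lowest states have width at most
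$$K+K/q\le2K/q\le K_{j+1}. \qquad ∎$$

### A.3. From certificates to backlog

The next lemma is a variant of the drift bound of Hajek (1982).

**Lemma A.4 (Reflected walk).** *Let $(\zeta_t)$ be adapted, with $|\zeta_t|\le M$ and conditional means at most $-\sigma<0$. Let $Z_0=0$ and $Z_t=(Z_{t-1}+\zeta_t)^+$. Then $\mathbb Ee^{\theta Z_t}\le4$ for $\theta=\sigma/(2M^2)$ and all $t$.*

*Proof.* Since $\sigma\le M$, we have $|\theta\zeta_t|\le1/2$. For $z\ge0$ and $|v|\le1/2$, Taylor's theorem gives
$$\cosh\big((z+v)^+\big)\le\cosh(z+v)\le(1+v^2)\cosh z+v\sinh z .$$
Use $\theta^2M^2=\theta\sigma/2$ and $\sinh z\ge\cosh z-1\ge0$ to obtain
$$\mathbb E\cosh(\theta Z_t)\le(1-\theta\sigma/2)\,\mathbb E\cosh(\theta Z_{t-1})+\theta\sigma .$$
By induction, $\mathbb E\cosh(\theta Z_t)\le2$. ∎

Applying this lemma with $M=K_{n-1}$ would lose more than a factor of two in the exponent. To avoid that loss, we allow the drift condition to fail on a limited number of steps.

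Let $\sigma,q\in(0,1]$. We call $(h,\pi)$ a **$(\sigma,K,q)$-certificate** if $\mathcal F$ has width at most $K$ and $D\le-\sigma$ outside a set $\mathcal E$ of exceptional pairs. If $\mathcal E$ is nonempty, we require a state $f^*$ such that, under $\pi$:

- $f^*$ is never left and belongs to no exceptional pair;
- every exceptional pair leads to $f^*$ with probability at least $q$.

An ordinary certificate is the case $\mathcal E=\emptyset$.

**Lemma A.5 (Backlog).** *Suppose that every cost $w\cdot\xi$ has a $(\sigma,K,q)$-certificate. Set*
$$\beta_0=\min\Big\{\frac{\sigma}{8K^2},\frac q{4K}\Big\},\qquad T=\Big\lceil\frac8{\beta_0\sigma}\Big\rceil,\qquad\beta=\frac{\beta_0}{\sqrt d},\qquad R=\frac{10dT}\sigma .$$
*Then some $k$-policy has $\mathbb Ee^{\beta(\|x(t)\|-R)}\le2\sqrt d$ for all $f(0)$, $\mu$ and $t$. If $d=1$, the certificate's own policy has $\mathbb Ee^{\beta_0x(t)}\le4$.*

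*Proof.* **One direction.** Fix $w$, run its policy $\pi_w$, and write $c_t=w\cdot\xi(t)$. Let $J$ be the total number of steps with an exceptional pair. Each such step is the last one with conditional probability at least $q$, so $\Pr(J>i)\le(1-q)^i$. Comparison with a geometric variable gives
$$\mathbb Ee^{qJ/2}\le\frac{q}{e^{-q/2}-1+q}\le2,\qquad\text{so}\qquad\mathbb Ee^{q(J+1)/2}\le4 .$$

Let $\chi_t=c_t+\sigma/2+h(f(t-1))-h(f(t))$. Put $\zeta_t=-\sigma/2$ if $(f(t-1),b(t-1))\in\mathcal E$, and $\zeta_t=\chi_t$ otherwise. Then $|\zeta_t|\le K$, and $\zeta_t$ has conditional mean at most $-\sigma/2$. On exceptional steps, $\chi_t-\zeta_t\le K$. Let $Z_t$ be the reflected walk of $\zeta$. Telescoping the $h$ terms gives
$$W_t:=\max_{0\le s\le t}\sum_{i=s+1}^t(c_i+\sigma/2)\le Z_t+K(J+1).$$
Lemma A.4 gives $\mathbb Ee^{2\beta_0Z_t}\le4$. Since $2\beta_0K\le q/2$, the Cauchy–Schwarz inequality yields
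$$\mathbb Ee^{\beta_0W_t}\le4\tag{6}$$
for every initial affinity state and every Byzantine policy. If $d=1$, then $x(t)\le W_t$, which proves the last claim.

**Several queues.** We use frames, as in approachability theory (Blackwell, 1956; Shimkin & Shwartz, 1993). Divide time into frames of length $T$. In a frame that starts with backlog $x\neq0$, run $\pi_w$ with $w=x/\|x\|_1$. If $x=0$, use any $w$.

Condition on the history at the start of a frame. Let $\Delta$ be the sum of the increments in the frame and $x'$ the final backlog. By (6) and the choice of $T$,
$$\mathbb Ee^{\beta_0w\cdot\Delta}\le4e^{-\beta_0\sigma T/2}\le e^{-\beta_0\sigma T/4}.\tag{7}$$
Since $0\le x_i'\le\max\{x_i+\Delta_i,T\}$, we have $\|x'\|^2\le\|x\|^2+2x\cdot\Delta+2dT^2$. Concavity of the square root gives, for $x\ne0$,
$$\|x'\|\le\|x\|+\ell\,w\cdot\Delta+\frac{dT^2}{\|x\|},\qquad \ell=\frac{\|x\|_1}{\|x\|}\in[1,\sqrt d].$$
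As $\beta\ell\le\beta_0$, Jensen's inequality and (7) give $\mathbb Ee^{\beta\ell\,w\cdot\Delta}\le e^{-\beta\sigma T/4}$. Let $R_0=8dT/\sigma$. If $\|x\|\ge R_0$, then
$$\mathbb Ee^{\beta\|x'\|}\le e^{-\beta\sigma T/8}e^{\beta\|x\|}\le e^{-1/\sqrt d}e^{\beta\|x\|}.$$
Otherwise $\|x'\|\le R_0+\sqrt d\,T$. At all frame boundaries, therefore,
$$\mathbb Ee^{\beta\|x\|}\le\frac{e^{\beta(R_0+\sqrt dT)}}{1-e^{-1/\sqrt d}}\le2\sqrt d\;e^{\beta(R_0+\sqrt dT)} .$$
Within a frame the norm grows by at most $\sqrt d\,T$, and $R_0+2\sqrt d\,T\le R$. ∎

## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.2

Fix $u\in(0,1-2^{-k})$ and write $h_j=h_j(u)$. By (3),
$$\frac{y_{j+1}}{y_j}=\Big(\frac{1-r_j}{r_j}\Big)^k .\tag{8}$$
The restriction on $u$ says that $r_0<1/2$. By induction, $y_j$ increases and $r_j$ decreases. Thus $0=h_0<h_1<\dots<h_m$.

Let $I$ indicate that a step offers no service, and let $U$ indicate an arrival. Then $\xi=U-1+I$. Define
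$$g=I+h_f-h_{f'} .$$
At level $m$ we have $g=0$.

**Lemma B.1 (One step).** *Consider a level $j<m$.*

*(i) Suppose each group unanimously extends with probability $r_j$ and unanimously keeps otherwise. Then $\mathbb Eg=u$ for both Byzantine actions.*

*(ii) For every product distribution, some Byzantine action gives $\mathbb Eg\ge u$.*

*Proof.* Let $P_0$ and $P_1$ be the probabilities that all cooperative routers keep and that all extend, respectively. A conflict gives $g=1+h_j=uy_j$. Therefore
$$\mathbb E[g\mid b=\text{keep}]=uy_j(1-P_0),\qquad\mathbb E[g\mid b=\text{extend}]=u(y_j-P_1y_{j+1}).$$
In (i), $P_0=1-1/y_j$ and $P_1=r_j^k$, so both expressions equal $u$.

For (ii), if $P_0\le1-1/y_j$, the first expression is at least $u$. Otherwise $P_0^{1/k}>1-r_j$. Each of $P_0$ and $P_1$ is a product of $k$ group probabilities, and the two probabilities of a group sum to at most one. The arithmetic–geometric mean inequality gives $P_0^{1/k}+P_1^{1/k}\le1$. Hence $P_1<r_j^k$, and the second expression is at least $u$. ∎

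For $k=1$, the attacker need not know the cooperative policy. Extending with probability $1/y_j$ gives $\mathbb Eg=u$ against either unanimous request, and $g=uy_j\ge u$ against any other.

**Part (a).** Choose $0<u<\delta-\sigma$ and use the policy of Lemma B.1(i). In every state and against every Byzantine action,
$$\mathbb E[\xi+\sigma+h_f-h_{f'}]\le u-\delta+\sigma<0 .$$
After division by two, this is a certificate for the increment $(\xi+\sigma)/2\in[-1,1]$. Lemma A.5 bounds the corresponding queue.

**Part (b).** Let the attacker follow Lemma B.1(ii) after every history. Let $t_*$ be the hitting time of level $m$, and let $S_t$ be the number of steps up to time $t$ that offer no service. The sum of $g$ over the first $t$ steps is $S_t-h_{f(t)}$. Hence
$$\mathbb ES_t\ge u\,\mathbb E\min\{t,t_*\}+\mathbb Eh_{f(t)}\ge ut\Pr(t_*>t)+h_m\Pr(t_*\le t)\ge\min\{ut,h_m\}.\tag{9}$$
Since $x(t)\ge\sum_{s\le t}\xi(s)$, we get $\mathbb Ex(t)\ge\mathbb ES_t-\delta t$. This proves (b).

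**Part (c).** Take $u=\delta$ and $f(0)=0$, and use the same attacker. Let $\theta=1/h_m$ and $V_j=1-\theta h_j\in[0,1]$. When $I=1$ we have $V_{f'}=V_0=1$, so
$$(1+\theta)^IV_{f'}=V_{f'}+\theta I=V_f+\theta g .$$
Below level $m$, the conditional mean of this quantity is at least $V_f+\theta\delta\ge(1+\theta\delta)V_f$. At level $m$, the bound $(1+\theta\delta)V_f$ also holds, because $V_m=0$.

The arrival is independent, and $\mathbb E(1+\theta)^{U-1}\ge(1+\theta)^{-\delta}$ by Jensen's inequality. Therefore
$$\mathbb E(1+\theta)^{x(t)}\ge\mathbb E\Big[(1+\theta)^{\sum_{s\le t}\xi(s)}\,V_{f(t)}\Big]\ge\Big(\frac{1+\theta\delta}{(1+\theta)^\delta}\Big)^t .$$
The ratio exceeds one because $0<\delta<1$. So the left side is unbounded, and $\beta^*\le\log(1+\theta)$.

**Part (d).** As $u\to0$, each $y_j$ tends to infinity and $r_j\sim1/(ky_j)$. Thus $ky_{j+1}\sim(ky_j)^{k+1}$, and
$$ky_m\sim(k/u)^{\kappa+1}.\tag{10}$$
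This gives $h_m(u)\sim(k/u)^\kappa$. Now apply (c), and apply (b) with $u=2\delta$ and $t=\lfloor h_m(u)/u\rfloor$. ∎

### B.2. Proof of Theorem 3.3

Fix $w$. Apply Lemma A.1, and then Lemma A.3 with $j=n-2$. We obtain a certificate with margin $\sigma_1=\delta/2-(n-2)\tau$, where $\sigma_1-\tau\ge3\delta/8$. Let $f^*$ be its highest state. The set $L=\mathcal F\setminus\{f^*\}$ has width at most $K:=K_{n-2}$. Since $n\ge3$, we have $K\ge K_1$.

Let $G$ be the gap of $L$, and let $q$ be given by (4). We construct a $(3\delta/8,2K,q)$-certificate.

**Case $G\le K$.** The set $\mathcal F$ has width at most $2K$, so the present certificate suffices.

**Case $G>K$.** We first make $f^*$ absorbing. For every $b$,
$$-\sigma_1\ge D(f^*,b)\ge\mathbb E[c\mid f^*,b]+G\Pr(f'\ne f^*\mid f^*,b).$$
It follows that $\mathbb E[c\mid f^*,b]\le-\sigma_1$ and $\Pr(f'\ne f^*\mid f^*,b)\le1/G$. Let $\nu=\tau/(2k|\mathcal A|)$. Any joint action that can leave $f^*$ under some $b$ then has probability at most
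$$\frac1{pG}\le\frac1{pK_1}\le\nu^k,$$
where the last inequality follows from (5).

At $f^*$, delete from each group's distribution all actions of probability at most $\nu$, and renormalize. The result is a product distribution within total variation distance $k|\mathcal A|\nu=\tau/2$ of the old one. Every surviving joint action had probability greater than $\nu^k$, so it cannot leave $f^*$. Thus $f^*$ is now absorbing, and
$$D(f^*,b)=\mathbb E[c\mid f^*,b]\le-\sigma_1+\tau$$
whatever the value of $h(f^*)$.

Reset $h(f^*)$ to $\max_Lh$, so that $\mathcal F$ has width at most $K$. On $L$, use the mixture $\tilde\pi$, and declare the leaky pairs exceptional. By Lemma A.2(a), each exceptional pair leads to $f^*$ with probability at least $q$, and all other pairs have $D\le-\sigma_1+\tau$. This is the required certificate.

**Conclusion.** The parameters do not depend on $w$, so Lemma A.5 applies with
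$$\beta_0=\min\Big\{\frac{3\delta}{256K^2},\frac q{8K}\Big\}\ge\frac{\delta^k}{CK^{k+1}} .$$
Here we used (4) and $\delta/K\le1$. Since $K=C_{n-2}\,\delta^{-((k+1)^{n-2}-1)}$, the right side is a constant multiple of $\delta^\kappa$. Consequently $T\le C\delta^{-\kappa-1}$ and $R\le C\delta^{-\kappa-2}$.

The moment bound is preserved when $R$ increases and, by Jensen's inequality, when $\beta$ decreases. For $d=1$, Jensen's inequality also gives $\mathbb Ex(t)\le(\log4)/\beta_0$. ∎

### B.3. Proof of Proposition 3.4

If $n=1$, the certificates of Lemma A.1 have width two.

If $|\mathcal B|=1$, then $D$ is an average over joint actions, so each certificate can be taken deterministic. From a state in $L$, a deterministic policy either never leaves $L$ or leaves it with probability at least $p$. The proof of Lemma A.2(b) then applies with $q=p$, with no mixture and no loss of margin. Repeating it gives width at most $2(1+1/p)^{n-1}$.

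In both cases the margin is $\delta/2$ and the width is bounded independently of $\delta$. Lemma A.5 completes the proof. ∎

### B.4. Proof of Theorem 3.5

Let $\lambda<2^{-k}$, and let each group choose a unanimous request by a fair coin. Service is offered with probability at least $2^{-k}$, whatever the attacker does. So $\mathbb E\xi\le-(2^{-k}-\lambda)$ in every state. For small $\beta>0$, $\mathbb Ee^{\beta\xi}$ is then uniformly below one, which gives (1). Lemma A.4 with $M=1$ and Jensen's inequality give $\mathbb Ex(t)\le2\log4/(2^{-k}-\lambda)$. This proves (a).

Conversely, suppose that (1) holds against both Byzantine actions. At level zero and large $x$, Jensen's inequality forces $\mathbb E\xi<0$ for both actions. In the notation of Lemma B.1, this means $\lambda<\min\{P_0,P_1\}$. Since $P_0^{1/k}+P_1^{1/k}\le1$, the minimum is at most $2^{-k}$.

For (b), finiteness follows from Theorem 3.2(a). Fix $u\in(1-\lambda,1-2^{-k})$. By (8), $y_j$ grows at least geometrically, so $y_{j_0}\ge3$ for some $j_0$ independent of $n$. Since $r_j\le1/y_j$, for $j\ge j_0$ we have
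$$y_{j+1}-1\ge(y_j-1)y_j^k-1\ge(y_j-1)^{k+1}.$$
Thus $y_m\ge2^{(k+1)^{m-j_0}}$ for $m\ge j_0$. Finally, $h_m(u)/u=y_m-y_0$, so Theorem 3.2(b) gives $Q^*\ge(u-1+\lambda)\lfloor y_m-y_0\rfloor$. ∎

### B.5. Proof of Theorem 3.6

(a) By Lemmas A.1 and A.3, every $w$ has a certificate with margin $3\delta/8$ and width at most $K_{n-1}=C\delta^{-\kappa}$. Changing the kernel by $\eta$ in total variation changes $D$ by at most $2\eta K_{n-1}$. If $\eta\le\delta/(16K_{n-1})$, the margin remains at least $\delta/4$, and Lemma A.5 applies to $\tilde P$.

(b) The function $u\mapsto y_m$ is continuous on $(0,1-2^{-k}]$. It tends to infinity at zero and equals $1/(1-2^{-k})\le2$ at the right endpoint. So a solution $u_\eta$ exists.

Take $u=u_\eta$. At level $m$ of the modified system, $\mathbb Eg=\eta(1+h_m)=\eta uy_m=u$. Both parts of Lemma B.1 therefore hold at every level.

- If $\lambda<1-u$, part (i) gives a certificate with margin $1-u-\lambda$. Hence $Q^*<\infty$ by Lemma A.5.
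- If $\lambda>1-u$, part (ii) gives $\mathbb ES_t\ge ut$ for all $t$ when $f(0)=0$. Hence $\mathbb Ex(t)\ge(\lambda-1+u)t\to\infty$.

This characterization also shows that $u_\eta$ is unique. Since $y_m$ is bounded when $u$ is bounded away from zero, $u_\eta\to0$ as $\eta\to0$. The asymptotic formula then follows from (10). ∎

### B.6. Proof of Corollary 3.7

Scale the payoffs $c$ to $[-1,1]$, and treat the minimizer as a single cooperative group. Then $\kappa+1=2^{n-1}$ and $\Psi^T0=Tv_T$, where $v_T$ is the vector of $T$-stage values.

For $\delta\in(0,1]$, consider the cost $c'=(c-v-\delta)/3\in[-1,1]$. Since $v_T\to v$, Lemma A.1 gives a certificate for $c'$ with margin $\delta/6$. Lemma A.3, applied with $\delta/3$, reduces its width to $C\delta^{-\kappa}$. Summing the certificate inequality shows that one stationary strategy guarantees
$$\mathbb E\sum_{s\le t}c_s\le t(v+\delta)+3C\delta^{-\kappa}\qquad\text{for all }t .$$
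The normalized discounted cost equals $(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}\sum_{s\le t}c_s$. With $\gamma=1-1/T$, both the $T$-stage value and the discounted value are therefore at most $v+\delta+3C\delta^{-\kappa}/T$. Choose $\delta=T^{-1/(\kappa+1)}$. Exchanging the players gives the bound from below.

For sharpness, take the cache system with $N=k=1$ and cost $I$. Lemma B.1(i) gives $0\le v_T\le u+h_m(u)/T$ for every small $u$, so the limit value is zero from every state. Let $u=\frac12T^{-1/(\kappa+1)}$. By Theorem 3.2(d), $h_m(u)\ge uT$ for large $T$. Then (9) gives $\mathbb ES_t\ge u\min\{t,T\}$ for all $t$. From level zero, the $T$-stage value is at least $u$, and the discounted value is at least $u(1-\gamma^T)\ge u(1-e^{-1})$. ∎
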